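# Realizing $d$-Realizable Graphs in Polynomial Time for $d\le 6$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is $d$-realizable if any edge lengths that can be attained in some Euclidean space can be attained in $\mathbb R^d$. So and Ye used semidefinite programming (SDP) to compute approximate realizations when $d=3$, relying on the characterization of 3-realizable graphs. No such characterization is known for $d\ge4$. We prove that for each $d\le6$ there is an algorithm that realizes a $d$-realizable graph with feasible rational lengths in $\mathbb R^d$, up to error $\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$. No general position assumption is needed, but the constants are not explicit. For every fixed $d$, we also obtain relative error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

## 1 Introduction

The Graph Realization problem asks for points in $\mathbb R^d$ with prescribed distances along the edges of a graph. It underlies sensor network localization and molecular conformation, and it is NP-hard in every fixed dimension [19]. If the dimension is unrestricted, SDP solves it to any accuracy. Belk and Connelly [4] call a graph *$d$-realizable* if restricting the dimension to $d$ never affects feasibility. For such graphs SDP tests, up to a tolerance, whether a realization in $\mathbb R^d$ exists, but it need not produce one.

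Belk and Connelly [3, 4] characterized the $d$-realizable graphs for $d\le3$. So and Ye [21] turned the case $d=3$ into an algorithm. They stretch a non-edge of each of two exceptional graphs, $V_8$ and $C_5\times C_2$, and read an equilibrium stress off the dual SDP. Their analysis assumes a realization in general position, and their rounding starts from an exact optimum. Laurent and Varvitsiotis [12] used the same method to characterize the graphs of Gram dimension at most four. More recent work treats configuration spaces for $d\le3$ [20], and gives exact algorithms for certain dense or nearly chordal graphs [9]. To our knowledge, no polynomial time algorithm for the $d$-realizable graphs was known for any $d\ge4$.

**1.1 Our Contribution** We extend the theorem of So and Ye to all $d\le6$. Given a $d$-realizable graph and feasible rational lengths, we find points in $\mathbb R^d$ with error at most $\epsilon$ on every edge. The number of bit operations is polynomial in the input size and $\log(1/\epsilon)$ (Theorem 6.1).

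Since the exceptional graphs are unknown for $d\ge4$, we use realizability itself in place of a case analysis. There are two ingredients.

* For $d\le6$, every edge-maximal $d$-realizable graph is a clique sum of graphs consisting of a bounded core and boundedly many chains of cliques, which we call *tubes* (Theorem 3.1).
* If we stretch a strut across every hinge of every tube, then each tube lies in a $d$-dimensional flat. Moreover, the core can be moved into $\mathbb R^d$ without changing any distance between the two ends of a tube (Theorem 5.1).

The algorithm contains finitely many constants, including a list of forbidden minors, that we only show to exist.

For $d\ge7$ we do not obtain logarithmic dependence on $\epsilon$. For every fixed $d$, however, we achieve relative error $\epsilon$ in time polynomial in the input size and $1/\epsilon$ (Theorem 6.2). That simpler result uses only bounded treewidth. Bounded treewidth alone cannot give Theorem 6.1 unless P = NP, because realizing a cycle on a line encodes Partition [19].

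**1.2 Outline of the Paper** Section 2 fixes terminology, and Section 3 proves the structure theorem. Section 4 formulates the SDP, which is analyzed in Section 5. Section 6 gives the algorithms, and Section 7 lists open questions.

## 2 Preliminaries

We fix $d\ge1$. The word "bounded" and the notation $O(\cdot)$ allow dependence on $d$ only. A *configuration* $p$ maps the vertices of a graph to a Euclidean space. Two configurations are *equivalent* if their edge lengths agree, and *congruent on $X$* if all distances within $X$ agree. Lengths are *feasible* if some configuration attains them. A *clique sum* is a union of two graphs whose intersection is complete or empty.

**Fact 2.1** ([4, 17]). *The $d$-realizable graphs are closed under minors and clique sums, and $K_{d+2}$ is not among them. Hence they have finitely many forbidden minors and can be recognized in polynomial time.*

We use four elementary observations.

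**(G1)** If $p$ and $q$ are congruent on $X$, they satisfy the same affine dependencies on $X$.

**(G2)** If $\sum\alpha_u=\sum\beta_u=1$, then
$$\Big\|\sum\alpha_uq_u-\sum\beta_vq_v\Big\|^2=\sum_{u,v}\big(\alpha_u\beta_v-\tfrac12\alpha_u\alpha_v-\tfrac12\beta_u\beta_v\big)\|q_u-q_v\|^2 .$$

**(G3)** If $p$ puts one vertex of a triangle at the midpoint of the other two, so does every equivalent $q$. A vertex adjacent to two of the three then has the same distance to the third in $p$ and $q$. This follows from (G1) and (G2).

**(G4)** By compactness, the configurations of a graph that are equivalent to one in $\mathbb R^d$ form a closed set.

**Definition 2.1.** *A piece of width $w$ is a graph with two lists $L=(l_1,\dots,l_w)$ and $R=(r_1,\dots,r_w)$ of terminals. Each list consists of distinct vertices, but the lists may overlap. The other vertices form the interior. The product $PQ$ identifies the right list of $P$ with the left list of $Q$. The graph $B\circ P$ identifies the left lists of $B$ and $P$, and also their right lists. Loops and repeated edges are discarded.*

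A piece $P$ *sits in* $G$ if it is a subgraph containing all edges of $G$ at its interior vertices. Then $G=B\circ P$ for the *context* $B=G-\operatorname{int}P$.

Write $Q\le P$ if $B\circ Q$ is $d$-realizable whenever $B\circ P$ is. Write $P\equiv Q$ if both $Q\le P$ and $P\le Q$. These relations respect products. We have $Q\le P$ whenever $Q$ is a minor of $P$ with the inherited terminals.

Whether $B\circ P$ has a fixed minor depends only on $B$ and on the rooted minors of $P$ up to a fixed size. This gives the following standard consequence of [17].

**Fact 2.2.** *For each width, $\equiv$ has finitely many classes.*

A piece is *linked* if it has disjoint paths from $l_i$ to $r_i$ for $1\le i\le w$. We call them *strands*. Strand $i$ is *live* if $l_i\ne r_i$. For a linked piece we write $I$ for the set of live indices, $k=|I|$, and $Z=L\cap R$. If $P$ is linked, then $P^m$ is a minor of $P^{m+1}$. By Fact 2.2 there is therefore an integer $m(w)\ge3$ such that
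$$P^m\equiv P^{m(w)}\quad\text{for all linked $P$ of width $w$ and all } m\ge m(w).\tag{2.1}$$

**Definition 2.2.** *For a set $A$ of indices, $J_A$ is the complete graph on $L\cup R$, where the lists overlap exactly in $l_i=r_i$ for $i\notin A$. We call $J_i=J_{\{i\}}$ a step. A tube is a nonempty product of steps. Its cuts are its two lists and the lists between consecutive steps. A tube with live indices $i_1<\dots<i_k$ is long if its sequence of step indices contains $(i_1\cdots i_k)^{m(w)}$ as a subsequence.*

A long tube has two different cuts whose vertices outside $Z$ are all interior. Hence its interior is connected, every terminal has an interior neighbor, and no cut meets both $L\setminus Z$ and $R\setminus Z$.

Let $\Pi_\sigma$ be the edgeless piece on $L$ with $r_i=l_{\sigma(i)}$. Let $\mathcal T_I$ consist of all products of $J_\emptyset$, the steps $J_i$ with $i\in I$, and the pieces $\Pi_\sigma$ with $\sigma$ supported on $I$.

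## 3 The Structure of $d$-Realizable Graphs

### 3.1 Simulating Steps

We use degenerate triangles to force distances, as [4] does for $K_{2,2,2}$. To prove $Q\le P$, we turn a configuration of $B\circ Q$ into one of $B\circ P$ with the same terminal positions. We then check that every equivalent configuration preserves the edge lengths and the coincidences of terminals in $Q$.

Call a linked piece *cohesive* if $I\neq\emptyset$, the graph $P-Z$ is connected, and every vertex of $Z$ has a neighbor outside $Z$.

**Proposition 3.1.** *If $P$ is cohesive and $Q\in\mathcal T_I$, then $Q\le P^m$ for some $m$.*

*Proof.* Let $\mathcal S=\{Q:Q\le P^m\text{ for some }m\}$. This set is closed under products and minors. Say that two strands *touch* if they are joined by a path whose inner vertices avoid all strands. Touching defines a connected graph on the live strands, and every other strand touches a live one.

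Let $E_{ij}$ be the piece with $L=R$ and the single edge $l_il_j$. Let $F_i$ have one live strand, consisting of the edge $l_ir_i$, and no other edge. Contraction shows that $E_{ij}\in\mathcal S$ for touching strands, and $F_i\in\mathcal S$ for $i\in I$.

Suppose $i,j\in I$ touch, and consider $E_{ij}F_iE_{ij}F_jE_{ij}F_iE_{ij}$. Its live strands are $xx'x''$ and $yy'$, and it has triangles $xyx'$, $yx'y'$ and $x'y'x''$. Put $x'$ at the midpoint of $x,y$, put $y'$ at $x$, and put $x''$ at $y$. By (G3), these relations hold in every equivalent configuration. Thus $\Pi_{(ij)}\in\mathcal S$, and so $\mathcal S$ contains all permutations of $I$. By conjugation, $E_{ij}\in\mathcal S$ whenever $i\in I$.

Next let $z=l_j$ and $z'=l_{j'}$ lie in $Z$, and let $i\in I$. The piece $E_{ij}E_{ij'}F_iE_{ij}E_{ij'}F_iE_{ij}$ has one live strand $xx'x''$. Put $x'$ at the midpoint of $x,z$, and $x''$ at $x$. By (G3), this forces $x''=x$ and fixes the distance from $z$ to $z'$. Hence $E_{jj'}\in\mathcal S$.

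Multiplying all the $E_{ij}$ gives $J_\emptyset$, and $J_i=J_\emptyset F_iJ_\emptyset$. ∎

**Corollary 3.1.** *(a) If $\tau$ is a long tube with live set $I$, then $Q\le\tau$ for all $Q\in\mathcal T_I$. (b) The $d$-realizable graphs have bounded treewidth.*

*Proof.* For (a), apply Proposition 3.1 and (2.1) to $P=J_{i_1}\cdots J_{i_k}$, noting that $P^{m(w)}$ is a minor of $\tau$. For (b), let $P$ be the $(d+1)\times2$ grid with its columns as lists. Since $J_1=K_{d+2}$, some grid $P^m$ is not $d$-realizable. Graphs excluding a fixed planar minor have bounded treewidth [17]. ∎

Part (b) is known; it also follows from [8, 14].

Call a linked piece *sweepable* if it is a product of linked pieces, each with at most one live strand. We show that every other linked piece can move two strands at once. The proof encodes minimum cuts by a digraph, as in [15].

**Proposition 3.2.** *If a linked piece $P$ is not sweepable, then $J_{\{i,j\}}\le QPQ'$ for some distinct $i,j\in I$ and $Q,Q'\in\mathcal T_I$.*

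*Proof.* Fix a choice of strands, and call the components left after deleting their vertices *bridges*. For a strand vertex $v$, let $v^-$ and $v^+$ be the strand edges entering and leaving it, when they exist. Define a digraph $\Gamma$ whose nodes are the strand edges and the bridges. Its arcs are

* $u^-\to v^+$, when $u=v$ or $uv$ is a non-strand edge;
* $u^-\to h$ and $h\to u^+$, when $u$ has a neighbor in the bridge $h$.

Color each strand edge by its strand. We claim that $P$ is sweepable if and only if no strong component of $\Gamma$ has two colors.

Suppose $P$ is sweepable. Each list between factors is an $L$–$R$ separator of size $w$, so it meets each strand exactly once and avoids the bridges. Thus each node of $\Gamma$ lies in one factor, and each factor has at most one color. A strand vertex $v$ occurs only in factors between those of $v^-$ and $v^+$, so no arc leads to an earlier factor. Hence each strong component lies in one factor.

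Conversely, number the strong components in topological order. Put each node into the factor with its number. Put each strand vertex $v$ into all factors from that of $v^-$ to that of $v^+$, using the first or last factor if an edge is missing. The arcs ensure that adjacent vertices share a factor. If no component has two colors, each factor has at most one live strand. This proves the claim.

Now replace $P$ by a linked, non-sweepable minor with a choice of strands. Choose these to minimize first the number of strand edges and then the number of vertices. No strand has a chord, since it could be shortened. Each bridge is a single vertex, since contracting it does not change $\Gamma$.

Let $\Gamma'$ be any strongly connected subdigraph with at least two colors. A bridge outside $\Gamma'$ could be deleted. A bridge $h$ whose only arcs in $\Gamma'$ are $u^-\to h\to v^+$ could be contracted into $u$, because $v^+$ would remain reachable from $u^-$. By minimality, neither kind of bridge exists.

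*Case 1: some directed cycle has two or more colors.* Taking it as $\Gamma'$ shows that there are no bridges. So arcs within a strand only lead forward. Choose a closed walk with at least two colors and as few color changes as possible. It visits each strand at most once. Otherwise, given two visits, we could follow the strand from the earlier of their entry edges to the exit edge of the other visit, and save color changes.

Number the visited strands $1,\dots,t$ in cyclic order. Keep one visited edge on each, and contract all other strand edges. After deleting surplus edges, we obtain the piece $C_t$ with edges $l_sr_s$ and $r_sl_{s+1}$, indices taken modulo $t$.

Put $\bar C_t=J_\emptyset C_tJ_\emptyset$. Then $\bar C_2=J_{\{1,2\}}$, so it suffices to show that $\bar C_{t-1}\le J_t\bar C_t$ for $t\ge3$. Let $z$ be the $t$-th left terminal of $J_t\bar C_t$. In the factor $\bar C_t$, put $r_t$ at $z$, and put $l_t$ at the midpoint of $z,l_1$. The triangles $zl_1l_t$ and $r_tl_1l_t$ force $r_t=z$. The vertex $r_{t-1}$ is adjacent to $l_t$ and $r_t$, so (G3) fixes its distance to $l_1$. All other edges of $\bar C_{t-1}$ are already present.

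*Case 2: every directed cycle has one color.* A strong component with two colors is covered by cycles, so two cycles of different colors share a bridge $h$. They share nothing else. Otherwise, following the first from $h$ to the next shared node, and the second back to $h$, would give Case 1. Taking their union as $\Gamma'$ shows that $h$ is the only bridge.

Since there are no chords, $h$ has two neighbors on each of two strands, say 1 and 2. So $P$ has a minor $C$ whose live strands are the edges $l_1r_1$ and $l_2r_2$, with $h$ adjacent to all four ends. In $J_\emptyset CJ_\emptyset$, put $h$ at the midpoint of $l_1,r_1$. Then (G3) fixes the distances $l_2r_1$ and $l_1r_2$. Hence $J_{\{1,2\}}\le J_\emptyset CJ_\emptyset$. ∎

### 3.2 Prime Graphs

Call a $d$-realizable graph *prime* if no edge can be added without destroying $d$-realizability and no clique, possibly empty, separates it. By Fact 2.1, splitting an edge-maximal $d$-realizable graph along clique separators produces prime graphs.

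**Proposition 3.3.** *Deleting at most $s$ vertices from a prime graph leaves at most $c(s)$ components, where $c(s)$ depends only on $s$ and $d$.*

*Proof.* Regard a component together with its neighborhood $Y$ as a piece with $L=R=Y$. If there are enough components, then $m(|Y|)$ of them have the same $Y$ and the same $\equiv$-class. By (2.1), we may add arbitrarily many copies of one of them and remain $d$-realizable. Contracting the copies makes $Y$ a clique. By maximality $Y$ was already a clique, and it separates the graph. This is a contradiction. ∎

**Theorem 3.1.** *Let $d\le6$. Every prime graph $G$ has a vertex set $U$ of bounded size such that the components of $G-U$ are the interiors of boundedly many long tubes sitting in $G$.*

*Proof.* Call $U$ a *core* if each component of $G-U$ is contained in the interior of some tube sitting in $G$. The whole vertex set is a core. We first show that smallest cores have bounded size. Suppose instead that we have a sequence of prime graphs with smallest cores $U$ of unbounded size.

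*Step 1: finding a repeatable piece.* This step follows the usual construction of linear decompositions; compare [11].

A *separation* $(V_i,V_i')$ is a pair of sets covering $V(G)$ with no edge between $V_i\setminus V_i'$ and $V_i'\setminus V_i$. A *chain of order $s$* is a sequence of separations in which $V_i$ increases, $V_i'$ decreases, each $X_i=V_i\cap V_i'$ has at most $s$ vertices, and each *gap* $V(G)\setminus(V_{i-1}\cup V_i')$ meets $U$.

Take a rooted tree decomposition with bags of bounded size $s_0$, and put $D_0=V(G)$. Given $D_i$, remove from it the highest bag that meets it. Let $D_{i+1}$ be a remaining component with the most vertices of $U$, or the empty set if nothing remains. By induction, the removed bag contains the neighborhood $N(D_i)$. Proposition 3.3 therefore gives
$$|D_{i+1}\cap U|\ge(|D_i\cap U|-s_0)/c(s_0).$$
These numbers decrease to zero. Select indices between which they drop by more than $s_0$. The corresponding separations $(V(G)\setminus D_i,\ D_i\cup N(D_i))$ form chains of order $s_0$ whose lengths are unbounded along our sequence of graphs.

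Let $s$ be the least order for which chain lengths are unbounded. Suppose $G[V'_{i-1}\cap V_i]$ has no $s$ disjoint paths from $X_{i-1}$ to $X_i$. Then Menger's theorem gives a separation of smaller order between these two. Every second such separation can be used in a chain of order $s-1$, so the number of such indices $i$ stays below a fixed constant. We may thus assume that the paths always exist. They concatenate into strands, and make each $P_{ij}=G[V_i'\cap V_j]$, $i<j$, a linked piece.

Each component of $P_{ij}-(X_i\cap X_j)$ that contains a live strand induces, together with its neighbors in $X_i\cap X_j$, a cohesive piece. Color the pair $(i,j)$ by the strand indices, live indices and $\equiv$-classes of these pieces. By Ramsey's theorem, we may assume that all pairs have the same color. Then $X_i\cap X_j$ is a fixed set $Z_0$. Each cohesive piece for $(i,j')$ is the product of the corresponding pieces for $(i,j)$ and $(j,j')$.

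A component of $P_{ij}-Z_0$ with no live strand is a component of $G-Z_0$, and there are at most $c(s)$ of these. So in all but $c(s)$ gaps, one of the cohesive pieces contains a vertex of $U$ in its interior. By the pigeonhole principle, some cohesive induced piece $P=P_1P_2$ sits in $G$ and has these properties:

* $P\equiv P_1\equiv P_2$, and all three have the same live set $I$;
* $P_1$ and $P_2$ have nonempty interiors;
* the interior of $P$ contains more than $2s$ vertices of $U$.

In particular $P^m\equiv P$ for all $m$. Hence the pieces $Q\le P$ are closed under products, and they include $\mathcal T_I$ by Proposition 3.1.

Let $B$ be the context of $P$. Take a maximum family of disjoint paths in $B-Z$ from $L\setminus Z$ to $R\setminus Z$, with no terminals as inner vertices. Call them *return paths*, and let $j$ be their number.

*Step 2: it is impossible that $J_A\le P$ for all $A\subseteq I$ of size $j$.* Suppose otherwise. By Menger's theorem, $B=B_1\cup B_2$ with $L\subseteq V(B_1)$, $R\subseteq V(B_2)$ and $V(B_1)\cap V(B_2)=Z\cup T$. Here $T$ consists of one vertex from each return path.

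Let $S$ be the list between $P_1$ and $P_2$. Let $G_a$ be $B_a\cup P_a$ with $S\cup T$ made into a clique, for $a=1,2$. Let $A$ index the ends of the return paths in $R$. The graph $B\circ(P_1J_A)$ is $d$-realizable. Contracting the return paths between $R$ and $T$ shows that it has $G_1$ as a minor. By symmetry, $G_2$ is also $d$-realizable.

Thus the clique sum $G_1\cup G_2$ is $d$-realizable, and it equals $G$ by maximality. The clique $S\cup T$ separates the interiors of $P_1$ and $P_2$, a contradiction. Since $J_\emptyset$ and the steps belong to $\mathcal T_I$, we conclude in particular that $j\ge2$.

*Step 3: $P$ is a tube.* Suppose $P$ is not sweepable. Proposition 3.2 and conjugation give $J_A\le P$ for all two-element sets $A\subseteq I$. So $j\ge3$ by Step 2.

Say $1,2,3\in I$, and replace $P$ by $\Pi_\sigma(J_1J_{\{2,3\}})^3\Pi_{\sigma'}$. Choose the permutations so that three return paths close the three moving strands into cycles. Contracting these paths yields the following minor. It has a triangle $y_1y_2y_3$ and a further clique on six vertices, each adjacent to at least two of the $y_i$.

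Place $y_1,y_2$ and the six vertices affinely independently, and put $y_3$ at the midpoint of $y_1,y_2$. By (G3), every equivalent configuration has dimension seven. This contradicts $d\le6$.

So $P$ is sweepable. Let $P'$ be one of its factors, and let $\bar P'$ be $P'$ with its terminals made into a clique. Then $\bar P'$ is a minor of $B\circ(\Pi_\sigma J_\emptyset P'J_\emptyset\Pi_{\sigma'})$. Indeed, only the edge between the ends of the live strand can be missing, and suitable permutations let a return path supply it. Since $P'$ is a minor of $P$, the graph $\bar P'$ is $d$-realizable.

Completing the terminals of all factors in this way turns $G$ into a clique sum of the graphs $\bar P'$ and a graph $B\circ Q$ with $Q\in\mathcal T_I$. By maximality, all the added edges were already in $G$. The terminals of a factor form a clique with at most $w+1$ vertices, whereas $|L\cup R|\ge w+j\ge w+2$. Since $G$ has no clique separator, no factor has an interior vertex. Thus $P$ is a tube.

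Now $(U\setminus\operatorname{int}P)\cup L\cup R$ is a smaller core than $U$. This contradiction shows that every prime graph has a core $U_0$ of bounded size.

*Step 4: making the tubes long.* By Proposition 3.3, $G-U_0$ has boundedly many components $D$. For each, choose a tube containing $D$ in its interior. Its width is at most $d$. Split it at one cut through each of its vertices in $U_0$.

If a factor is not long, match $(i_1\cdots i_k)^{m(w)}$ greedily against its steps. This splits it into boundedly many single steps and tubes with fewer live strands. By induction on $k$, we obtain boundedly many factors, each a single step or a long tube, with interiors avoiding $U_0$.

For each $D$, add to $U_0$ the terminals of its factors that lie in $D$, and call the resulting set $U$. Every remaining vertex of $D$ is interior to a long factor. That interior is connected, so it lies in $D$. Its terminals therefore lie in $D\cup U_0$, and hence in $U$. ∎

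The decomposition can be found in polynomial time. Try all bounded sets $U$, and all lists $L,R$ for each component of $G-U$. A tube with given lists can be read off greedily. The entering vertex is the only unused vertex adjacent in the tube to the whole current cut. The leaving vertex is then the only current vertex outside $R$ with no unused neighbor in the tube.

## 4 A Semidefinite Programming Formulation

In Sections 4 and 5, $G=(V,E)$ is a prime graph on $n$ vertices, decomposed as in Theorem 3.1. We are given a rational configuration $p^0$ and a number $K\ge\max(n,2)$. We assume that $\|p^0_v\|\le K$ for all $v$, and that all eigenvalues of the Gram matrix of $p^0$ are at least $1/K$. Section 6 arranges this by a small perturbation.

In a tube with $m$ steps, let $u_t$ leave and $v_t$ enter at step $t$. Its *struts* are the pairs $u_tv_{t+1}$ for $1\le t<m$. Since the tube is long, each strut has an interior end, and so it is a non-edge of $G$. Let $F$ be the set of all struts.

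Pin one vertex at the origin and set its vector $e_v$ to zero. For the other vertices, let the $e_v$ be the standard basis vectors. With $E_{uv}=(e_u-e_v)(e_u-e_v)^T$, consider
$$\begin{array}{ll}\max&\sum_{uv\in F}E_{uv}\bullet X\\ \text{s.t.}&E_{uv}\bullet X=\|p^0_u-p^0_v\|^2\quad(uv\in E),\qquad X\succeq0 .\end{array}\tag{4.1}$$
This is the program of [21] for our choice of struts. Call a configuration *$\mu$-optimal* if it is equivalent to $p^0$ and its objective value is within $\mu$ of the optimum.

**Proposition 4.1.** *There are weights $\omega_{uv}$ such that the quadratic form*
$$\Omega(f)=\sum_{uv\in E}\omega_{uv}\|f_u-f_v\|^2-\sum_{uv\in F}\|f_u-f_v\|^2$$
*is positive semidefinite, its matrix has entries of size $K^{O(1)}$, and $\Omega(p)\le\mu$ for every $\mu$-optimal $p$.*

*Proof.* The program is strictly feasible, and its optimum is at most $K^{O(1)}$ because $G$ is connected. By Slater's theorem, the dual optimum is attained and there is no duality gap. For optimal multipliers $\omega$, we have $\Omega\succeq0$, and $\Omega(p)$ equals the optimum minus the value of $p$ for every feasible $p$. Finally, $\operatorname{tr}\Omega\le K\,\Omega(p^0)\le K^{O(1)}$. ∎

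We use $\Omega$ only in the analysis. The algorithm never computes it.

## 5 Analysis of the SDP Formulation

Let $H$ be obtained from $G[U]$ by making $L\cup R$ a clique for each tube. We do not claim that $H$ is $d$-realizable. We show that the particular lengths produced by (4.1) can be realized in $\mathbb R^d$.

**Theorem 5.1.** *There is a bounded constant $\gamma$ such that every $K^{-\gamma n}$-optimal configuration $p$ has the following properties.*

*(a) The points of each tube lie within distance $1/K$ of a flat of dimension at most $d$.*

*(b) Some $q:U\to\mathbb R^d$ matches the lengths of $p$ on all edges of $H$ to within $1/K$.*

### 5.1 The Tubes Are Flat

Fix a tube $\tau$ with context $B$. Let $\Omega_\tau$ consist of the terms of $\Omega$ that involve an interior vertex of $\tau$. The arguments here are quantitative forms of positive semidefinite zero forcing [1].

**Proposition 5.1.** *For any function $f$ on $\tau$, each value of $f$ is a linear combination of its values on $L\cup\{v_1\}$ and the quantities $(\Omega_\tau f)_{u_t}$, $t<m$. The coefficients are independent of $f$ and have size $K^{O(n)}$.*

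*Proof.* Row $u_t$ of $\Omega_\tau$ has entry 1 in column $v_{t+1}$. Its other nonzero entries lie in $L\cup\{v_1,\dots,v_t\}$. Solve successively for $f(v_2),\dots,f(v_m)$. ∎

**Proposition 5.2.** *There is a set $T\subseteq U\setminus Z$ with $|T|\le d-w$ that meets every path in $B-Z$ from $L\setminus Z$ to $R\setminus Z$.*

*Proof.* Take a maximum family of $j$ return paths. Consider the graph on $Z$ and $x_1,\dots,x_{k+2j+1}$ in which $Z$ together with any $k+1$ consecutive $x$'s is a clique. Take $Z$ with the first $k$ of the $x$'s as the left list, and $Z$ with the last $k$ as the right list. For any assignment of these $x$'s to the indices in $I$, this piece lies in $\mathcal T_I$. By Corollary 3.1 it may replace $\tau$.

Choose the assignment so that the return paths join $x_s$ to $x_{k+j+1+s}$ for $s\le j$, and contract them. If $s+k<t\le k+j+1$, then $x_t$ is adjacent to $x_{k+j+1+s}$. So $Z\cup\{x_1,\dots,x_{k+j+1}\}$ becomes a clique, and $w+j\le d$. Menger's theorem gives a separator $T$ of size $j$.

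Suppose $T$ meets the interior of another tube $\tau'$, with lists $L',R'$. Put $X=Z\cup T$. If $X$ contains no cut of $\tau'$, then $\tau'-X$ is connected. Any passage through $\tau'$ can be rerouted within $\tau'-X$, so the interior vertices of $\tau'$ can be dropped from $T$.

Otherwise $X$ contains a cut $S'$, which by symmetry avoids $L'\setminus R'$. Replace $T\cap\operatorname{int}\tau'$ by $R'\setminus X$. This does not enlarge $T$, since $|R'\setminus S'|=|S'\setminus R'|$ and $S'\setminus R'$ is interior to $\tau'$. A path avoiding $R'$ can enter and leave the interior only through the clique $L'$, so it can be shortened to avoid the interior. Thus the new set is still a separator. Repeat this for each tube. ∎

*Proof of Theorem 5.1(a).* Let $p$ be $\mu$-optimal. Take the smallest flat that contains the points of $L\cup\{v_1\}\cup T$ and is parallel to the vectors $(\Omega_\tau p)_u$ for $u\in T\cap L$. Its dimension is at most $w+|T|\le d$.

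Let $f_v$ be the orthogonal displacement of $p_v$ from this flat. Then $\Omega(f)\le\Omega(p)\le\mu$, the function $f$ vanishes on $L\cup\{v_1\}\cup T$, and $(\Omega_\tau f)_u=0$ for $u\in T\cap L$.

Let $Y$ be the set of vertices reachable from $L\setminus(Z\cup T)$ in $B-(Z\cup T)$. It is disjoint from $R$. Since $Z\cup T\subseteq U$, every other tube stays connected when $Z\cup T$ is deleted. Hence all edges of $B$ and all struts of other tubes that leave $Y$ end in $Z\cup T$.

Obtain $f'$ from $f$ by setting it to zero on $Y$. No edge or strut joins the supports of $f'$ and $f-f'$, so $\Omega(f')\le\Omega(f)$. Therefore
$$\|\Omega f'\|^2\le\|\Omega\|\,\Omega(f')\le K^{O(1)}\mu .$$
If $u$ is interior to $\tau$ or lies in $L\setminus(Z\cup T)$, then $(\Omega_\tau f)_u=(\Omega f')_u$. So every $(\Omega_\tau f)_{u_t}$ has norm at most $K^{O(1)}\sqrt\mu$. Proposition 5.1 gives $\|f_v\|\le K^{O(n)}\sqrt\mu$ throughout $\tau$. This is at most $1/K$ when $\gamma$ is large enough. ∎

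### 5.2 Flattening the Core

We first isolate a bounded amount of information about an optimum. Write $\hat p_v=(p_v,1)$.

**Definition 5.1.** *A certificate consists of a configuration $p:U\to\mathbb R^{|U|}$, weights $\theta_{uv}$ on the edges of $G[U]$, and matrices $M,A,A'$ for each tube, subject to the following conditions.*

*(C1) The following form is positive semidefinite:*
$$\Phi(f)=\sum_{uv\in E(G[U])}\theta_{uv}\|f_u-f_v\|^2+\sum_\tau\ \sum_{u\in L\setminus Z,\ v\in R\setminus Z}M_{uv}\|f_u-f_v\|^2 .$$

*(C2) For each tube, with $m_u=\sum_vM_{uv}\hat p_v$, the vectors*
$$\hat p_r-\sum_{l\in L}A_{rl}\hat p_l-\sum_{u\in L\setminus Z}A'_{ru}m_u\qquad(r\in R)$$
*span a space of dimension at most one.*

*(C3) For each tube, $p$ is affinely independent on $L$ and on $R$.*

**Proposition 5.3.** *If a certificate has $\Phi(p)=0$, then $p$ is equivalent on $H$ to a configuration in $\mathbb R^d$.*

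The idea is to replace each tube by one that the stress $\Phi$ holds rigid. The new graph is still $d$-realizable, and any realization of it must preserve the distances we need.

*Proof.* *Choosing vectors.* For each tube, write $M=\sum_{i=1}^\rho\alpha_i\beta_i^T$ with $\rho=\operatorname{rank}M$. Put
$$\kappa=k-\rho,\qquad a_i=\sum_u\alpha_{iu}\hat p_u,\qquad b_i=\sum_v\beta_{iv}\hat p_v .$$
By (C3), the $a_i$ together with $\hat p(Z)$ are linearly independent. The same holds for the $b_i$. Let $W$ be the span of $\hat p(Z)$ and all the $a_i$ and $b_i$.

Modulo $W$, each of $\hat p(L)$ and $\hat p(R)$ spans at most $\kappa$ dimensions. Since $m_u\in W$, (C2) shows that together they span at most $\kappa+1$. If $\kappa\ge1$, we can therefore choose nonzero vectors $c_0,\dots,c_\kappa$ with
$$\hat p(L)\subseteq W+\operatorname{span}(c_0,\dots,c_{\kappa-1}),\qquad \hat p(R)\subseteq W+\operatorname{span}(c_1,\dots,c_\kappa).\tag{5.1}$$
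Indeed, if the joint dimension is at most $\kappa$, take a spanning list with $c_\kappa=c_0$. Otherwise the two spaces meet in dimension $\kappa-1$, and we extend a basis of their intersection. If $\kappa=0$, both sets lie in $W$ and no $c_i$ is needed.

*Making the vectors into points.* We use the projective invariance of stresses; see [18]. For a small vector $g$, let $t_v=1+\langle g,p_v\rangle$. Replace $p_v$ by $p_v/t_v$, and multiply each $\theta_{uv}$ and $M_{uv}$ by $t_ut_v$.

Since $\Phi\succeq0$ and $\Phi(p)=0$, we have $\Phi t=0$. The new form therefore has matrix $\operatorname{diag}(t)\,\Phi\operatorname{diag}(t)$. It is positive semidefinite and vanishes on the new configuration. After scaling $\alpha_i$ and $\beta_i$ by $\operatorname{diag}(t)$, the vectors and spans above are transformed by the invertible map $(y,s)\mapsto(y,s+\langle g,y\rangle)$.

For generic $g$, all the transformed $a_i,b_i,c_i$ have nonzero last coordinate. By (G4), applied to $H$, it suffices to treat this case. We rescale these vectors to have last coordinate 1 and regard them as points, so that spans correspond to affine hulls. Now $M=\sum_i\lambda_i\alpha_i\beta_i^T$, where $\lambda_i\ne0$ and each $\alpha_i$ and $\beta_i$ has coordinate sum 1.

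*Building a new tube.* We pass from $L$ to $R$ by steps, each of which exchanges one vertex outside $Z$ for a new vertex at a specified point. There are three stages.

In the first stage we exchange $a_1,\dots,a_\rho$ into $L$, keeping an affine basis of the hull of $p(L)$ throughout. We reach a cut consisting of $Z$, the $a_i$, and $\kappa$ vertices of $L$, which we call *free*. The last stage is the same construction for $R$ and the $b_i$, read backwards.

In the middle stage we move the free vertices, if there are any. Its central exchange passes from $c_0,\dots,c_{\kappa-1}$ to $c_1,\dots,c_\kappa$. Working outward on each side, we bring in the $\kappa$ free vertices of $L$ or $R$. We require each incoming point to lie in the span of $W$ and the current free points. This is possible by (5.1). First bring in a maximal subset that is independent modulo $W$, using Steinitz exchanges that preserve the span. Then bring in the others in place of the remaining $c_i$.

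Before, between and after the exchanges of the middle stage we insert *rounds*, at least two in total. In a round, each of the other $\rho$ live strands takes one step, in a fixed order. Strand $i$ thus traces a path from $a_i$ to $b_i$, which we place as follows.

* If $\lambda_i>0$, it moves from $a_i$ to $b_i$ in equal increments.
* If $\lambda_i<0$, it jumps to $2b_i-a_i$ and then moves to $b_i$ in equal increments.

After a final permutation, the new piece lies in $\mathcal T_I$, and its lists overlap only in $Z$. Replace the tubes of $G$ by these pieces one at a time. By Corollary 3.1, the resulting graph is $d$-realizable. Let $q$ be a configuration in $\mathbb R^d$ equivalent to the one just built.

*The new tubes are rigid.* Let $a_i'$ and $b_i'$ be the positions under $q$ of the ends of path $i$. Applying (G1) through the first and last stages gives $a_i'=\sum_u\alpha_{iu}q_u$ and $b_i'=\sum_v\beta_{iv}q_v$. Since $L$ and $R$ are cliques, (G2) yields
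$$0\le\Phi(q)-\Phi(p)=\sum_\tau\sum_i\lambda_i\big(\|a_i'-b_i'\|^2-\|a_i-b_i\|^2\big).$$
By the triangle inequality along the paths, every summand is at most zero. So each is zero, and the equality case of the triangle inequality shows that $q$ preserves all distances within each path.

Any two consecutive vertices of a path affinely span that path. Hence $q$ preserves the distances from the path to any vertex that is present during one of its steps. This applies to $Z$, to every free vertex, and to two consecutive vertices of each other path. Let $Y$ be the union of $Z$ and all the paths. It follows that $q$ preserves all distances in $Y\cup C$, whenever $C$ is a set of free vertices belonging to a common step.

Now apply (G1) outward from the central exchange, and then through the first and last stages. Every vertex of $L\cup R$ is the same affine combination of $Y$ and the $c_i$ in both configurations. All distances among the latter vertices are preserved. Hence $q$ is congruent to $p$ on $L\cup R$. ∎

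### 5.3 Computational Aspects

Call a certificate *$K$-bounded* if all its entries have absolute value at most $K$, and the Gram determinants of every $\hat p(L)$ and $\hat p(R)$ are at least $1/K$. Let $\operatorname{err}(p)$ be the minimum, over $q:U\to\mathbb R^d$, of the largest difference between the lengths of an edge of $H$ in $p$ and in $q$.

**Proposition 5.4.** *There is a bounded constant $c$ such that, for all $K\ge2$, every $K$-bounded certificate with $\Phi(p)<K^{-c}$ has $\operatorname{err}(p)<1/K$.*

*Proof.* There are boundedly many possibilities for $G[U]$ with its lists of terminals, so fix one. The function $\operatorname{err}$ is continuous and semialgebraic. The $K$-bounded certificates with $\operatorname{err}(p)\ge1/K$ form a compact set, on which $\Phi(p)>0$ by Proposition 5.3.

Let $\eta(K)$ be the minimum of 1 and the values of $\Phi(p)$ on this set. Then $\eta$ is positive and nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [6, §2.6]. Apply this to $1/\eta$. ∎

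*Proof of Theorem 5.1(b).* Let $p$ be $\mu$-optimal. Move its restriction to $U$ isometrically into $\mathbb R^{|U|}$, with one vertex at the origin. We extend this restriction to a certificate.

For each tube, minimize $\Omega_\tau$ over the interior values. The minimum exists because $\Omega\succeq0$. The result is a translation invariant quadratic form $\Lambda_\tau$ on $L\cup R$, namely the Schur complement. The matrix subtracted in forming it lies between 0 and the corresponding principal submatrix of $\Omega$. So $\Lambda_\tau$ has entries of size $K^{O(1)}$.

Replacing each $\Omega_\tau$ in $\Omega$ by $\Lambda_\tau$ gives a form $\Phi\succeq0$ on $U$ with $\Phi(p)\le\mu$. Write $\Lambda_\tau$ as a weighted sum of squared differences. Let $M$ collect the weights between $L\setminus Z$ and $R\setminus Z$. All other pairs in $L\cup R$ are edges of $G[U]$, so (C1) holds.

Next extend $\hat p|_{L\cup R}$ to a function $f$ on $\tau$ that minimizes $\Omega_\tau$. Then $\Omega_\tau f$ vanishes on the interior. At $u\in L\setminus Z$ it equals $(\Lambda_\tau\hat p)_u$, which is $-m_u$ plus a combination of $\hat p(L)$. By Proposition 5.1, each $\hat p_r$ with $r\in R$ is a multiple of $f(v_1)$ plus a combination of $\hat p(L)$ and the $m_u$, with coefficients of size $K^{O(n)}$. This gives (C2).

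Finally, $p$ is congruent to $p^0$ on the cliques $L$ and $R$. So (C3) holds, with Gram determinants at least $K^{-d}$. The certificate is therefore $K'$-bounded for some $K'$ with $K\le K'\le K^{O(n)}$. Proposition 5.4 applies once $\mu<(K')^{-c}$. ∎

## 6 Algorithms for Realizing $d$-Realizable Graphs

### 6.1 Putting Everything Together

**Theorem 6.1.** *For each $d\le6$ there is a deterministic algorithm with the following property. Given a $d$-realizable graph, feasible rational edge lengths $\ell$, and a rational $\epsilon\in(0,1)$, it returns points $q_v\in\mathbb Q^d$ with*
$$\big|\,\|q_u-q_v\|-\ell_{uv}\big|\le\epsilon\quad\text{for every edge }uv .$$
*Its bit complexity is polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* First minimize the largest violation of the squared length constraints over positive semidefinite matrices, with a trace bound derived from the lengths. The ellipsoid method does this to any precision in polynomial time [10]. Factor the result approximately. Then give each vertex a new coordinate of its own, with a small rational value $\delta$. We obtain a rational configuration $p^0$ with edge errors at most $\epsilon/2$, whose Gram matrix has all eigenvalues at least $\delta^2$. Let $\Delta\ge1$ be an upper bound on $2n\max_v\|p^0_v\|$, and let $K$ be a sufficiently large fixed power of $2n\Delta/(\delta\epsilon)$.

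Add edges for as long as the graph remains $d$-realizable, and take all lengths from $p^0$. Split the graph along clique separators into a tree of at most $n$ prime graphs. Decompose each as in Theorem 3.1.

For each prime graph, compute a feasible matrix for (4.1) whose value is within $K^{-\gamma n}$ of the optimum. This takes polynomial time [10], since the feasible region has diameter $K^{O(1)}$ and contains a known relative ball of radius $K^{-O(1)}$. The corresponding configuration $p$ is available to any precision.

Project each tube onto its least squares $d$-flat. By Theorem 5.1(a), this moves each point by $O(\sqrt n/K)$. Next find a configuration of $U$ in $\mathbb R^d$ that matches $p$ on $H$ to within $O(1/K)$. It exists by Theorem 5.1(b). Finding it means approximately solving boundedly many polynomial inequalities of bounded degree in boundedly many variables, which takes polynomial time [2].

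We now have a tree of cores and tubes, each placed in $\mathbb R^d$. Neighboring parts share at most $2d$ vertices, and their distances on these agree to within $\eta=O(\sqrt n/K)$. Two such point sets of diameter $O(\Delta)$ can be aligned by an isometry to within $O(\sqrt{\Delta\eta})$. This follows from the inequality
$$\min_{O\text{ orthogonal}}\|P-OQ\|_F^2\le\|P^TP-Q^TQ\|_{\rm tr}$$
for coordinate matrices $P,Q$, a consequence of the Powers–Størmer inequality [16].

Align the parts outward from a root, working to polynomially many bits. The copies of any vertex then differ by $O(n\sqrt{\Delta\eta})$. Keep one copy of each vertex. By the choice of $K$, the additional error on each edge is at most $\epsilon/2$. ∎

The algorithm contains the forbidden minors and the constants from Sections 2–5. Its output can be checked in polynomial time, so Levin's universal search [13] gives an explicit, though impractical, program with the same guarantee.

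### 6.2 Arbitrary Fixed Dimension

Discretization over a tree decomposition is a known way to obtain additive approximations [5]. Rounding each difference vector at its own scale gives a relative guarantee.

**Theorem 6.2.** *Fix any $d\ge1$. Given a $d$-realizable graph, feasible rational lengths $\ell$, and a rational $\epsilon\in(0,1)$, one can find $q_v\in\mathbb Q^d$ with $\big|\|q_u-q_v\|-\ell_{uv}\big|\le\epsilon\,\ell_{uv}$ on every edge, in time polynomial in the input size and $1/\epsilon$.*

*Proof.* We may assume that $G$ is connected. By Corollary 3.1(b) and [7], we can compute a chordal supergraph $G'$ with bounded clique size. Let $\Delta_{uv}$ be the shortest path distance in $(G,\ell)$. Put $\delta=\epsilon/(4n^2)$, and let $Y$ be a symmetric rational $\delta$-net for the unit ball of $\mathbb R^d$, of size $O(\delta^{-d})$.

We seek vectors $y_{uv}=-y_{vu}\in\Delta_{uv}Y$ on the edges of $G'$ such that
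$$\big|\|y_{uv}\|-\ell_{uv}\big|\le\delta\ell_{uv}\quad\text{on edges of }G,$$
$$\|y_{uv}+y_{vx}+y_{xu}\|\le\delta(\Delta_{uv}+\Delta_{vx}+\Delta_{xu})\quad\text{on triangles of }G'.$$
Rounding the difference vectors of a realization in $\mathbb R^d$ gives a solution. Dynamic programming over a clique tree of $G'$ finds one, using $(n/\epsilon)^{O(1)}$ states.

Define $q$ by $q_u-q_v=y_{uv}$ along a minimum spanning tree of $G$. Any other edge $uv$ of $G$ closes a cycle whose edges have length at most $\ell_{uv}$. Since $G'$ is chordal, this cycle can be triangulated by fewer than $n$ triangles on its own vertices. Each triangle contributes an error of at most $3\delta n\ell_{uv}$. Hence $\|q_u-q_v-y_{uv}\|\le3\delta n^2\ell_{uv}$, and the result follows. ∎

## 7 Conclusion

We have shown that for $d\le6$, a $d$-realizable graph with feasible rational lengths can be realized to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. The restriction on $d$ is used once, in Step 3 of Theorem 3.1, to exclude a non-sweepable piece with three return paths. Understanding such pieces is the obstacle to extending this approach to $d\ge7$. It also remains open whether the constants can be made explicit, and whether there are infinitely many prime graphs for any $d\in\{4,5,6\}$.
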